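# The limits of scaling the NLP-Id bound for maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NLP-Id relaxation of the maximum-entropy sampling problem has a concave objective when its scaling parameter satisfies $\gamma\le 1/\lambda_{\max}$ or $\gamma\ge 1/\lambda_{\min}$. We show how far this can be improved for positive-definite matrices of order $n$ with greatest diagonal entry 1. For each fixed $\varepsilon>0$, it is NP-hard to distinguish matrices for which concavity persists up to $n^{1-\varepsilon}/\lambda_{\max}$ from those for which it fails throughout $[(1+1/n)/\lambda_{\max},\,1/\lambda_{\min})$. The hard matrices have to be nearly singular, because we also prove concavity whenever $1/\gamma\ge 25+\sqrt{\lambda_{\max}}+0.4/\sqrt{\lambda_{\min}}$. Examples show that neither square-root term can be dropped.

## 1. Introduction

The NLP bound of Anstreicher, Fampa, Lee and Williams [3] is the oldest convex-programming bound for the maximum-entropy sampling problem (MESP); see [7] for background. Its simplest version, NLP-Id, scales the covariance matrix $C$ by $\gamma=1/\lambda_{\max}$. Recently, Anstreicher, Fampa, Lee, Li and Ponte [2] let $\gamma$ vary. They proved concavity of the objective for $\gamma\le1/\lambda_{\max}$ and for $\gamma\ge1/\lambda_{\min}$, and they named the interval in between the *forbidden region*.

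They also found values inside that region at which concavity survives and the bound improves. They proved this for equicorrelation matrices with correlation below $1/3$, and observed it numerically for an autoregressive matrix. In two examples, their test for non-concavity covered over 93% and 74% of the values at which concavity appears to fail.

We ask how much of the forbidden region can be recovered for general $C$, by a formula or by any efficient algorithm. To our knowledge, the earlier general conditions for concavity of NLP objectives are all Löwner-order conditions [2, 3, 11], which for NLP-Id stop at the ends of the forbidden region. Convexity over a box and log-concavity are hard to recognize for polynomials [1, 5], but those reductions do not produce NLP-Id objectives and say nothing about $\gamma$.

**Organization and contributions.** Let $C$ be positive definite with greatest diagonal entry 1. In §2, we put the Hessian in a convenient form and bound the possible gain from increasing $\gamma$.

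In §3, we prove concavity whenever
$$1/\gamma\ \ge\ 25+\sqrt{\lambda_{\max}}+0.4/\sqrt{\lambda_{\min}}.$$
For correlation matrices with spectrum in $[a,b]$, where $a\le1/4$ and $b\ge2$, the best possible threshold for $1/\gamma$ has order $\min\{b,\sqrt b+1/\sqrt a\}$. For $\lambda_{\min}>1/2$, we obtain the sharp dimension-free guarantee $\gamma\le 2-1/\lambda_{\min}$.

In §4, we prove our main result, Theorem 11. Unless P = NP, no polynomial-time rule that always preserves concavity can guarantee to improve on $1/\lambda_{\max}$ by a factor $1+1/n$, even on the matrices where a factor $n^{1-\varepsilon}$ is available. Under the same assumption, the right end of the first interval of concavity cannot be approximated within $n^{1-\varepsilon}$, although a factor $n$ is easy. Nor can an efficient test for non-concavity always cover a fraction $n^{-1+\varepsilon}$ of the values at which concavity fails.

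**Notation.** We write $\mathbf e$ for an all-one vector and $\mathbf e_i$ for a standard unit vector. The extreme eigenvalues of $C$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\operatorname{ldet}$ is the log-determinant. The Hadamard product is $A\circ B$, and $A^{(2)}:=A\circ A$. The diagonal part of $A$ is $\operatorname{Diag}(A)$. For vectors $x,y$, we set $X:=\operatorname{Diag}(x)$ and $Y:=\operatorname{Diag}(y)$. Norms are Euclidean or spectral. Throughout, $t:=1/\gamma$.

## 2. MESP, NLP-Id, and the Hessian

**MESP.** For $C\succ0$ of order $n$ and $0<s<n$, let
$$z_{\rm MESP}(C,s):=\max\{\operatorname{ldet}C_{S,S}:|S|=s\}.$$

**NLP-Id bound.** For $\gamma>0$ and $x\in[0,1]^n$, let $R(x):=I+X^{1/2}(\gamma C-I)X^{1/2}\succ0$ and $f_\gamma(x):=\operatorname{ldet}R(x)$. The bound is
$$z_\gamma(C,s):=\max\{f_\gamma(x)-s\log\gamma:\ \mathbf e^{\top}x=s,\ x\in[0,1]^n\}.$$
Expansion in principal minors gives
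$$f_\gamma(x)=\log\sum_{S}\gamma^{|S|}\det C_{S,S}\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).\tag{1}$$
So $f_\gamma$ is the softmax extension of [9] for the kernel $\gamma C$, and $z_\gamma\ge z_{\rm MESP}$.

**Good and bad $\gamma$.** As in [2], $\gamma$ is *good* if $f_\gamma$ is concave on $[0,1]^n$, and *bad* otherwise. The bad values form the *true forbidden region*. Let
$$\gamma^*(C):=\sup\{\bar\gamma:\text{ every }\gamma\in(0,\bar\gamma]\text{ is good}\}.$$
By [2, Thm. 6], $\gamma^*(C)\ge1/\lambda_{\max}$. A value is good for a direct sum exactly when it is good for each summand, and every value is good for a diagonal matrix. Multiplying $C$ by a scalar only rescales $\gamma$. We call $C$ *normalized* if $\max_iC_{ii}=1$, in which case $\lambda_{\min}\le1\le\lambda_{\max}\le n$.

We use the Schur product theorem freely: $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$. For symmetric $A$, we have $y^\top A^{(2)}y=\operatorname{Tr}(AYAY)$, and
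$$(A\pm Z)^{(2)}\succeq A^{(2)}\pm2A\circ Z\quad\text{if }Z\succeq0.\tag{2}$$

The following lemma is a reparametrization of [2, Lem. 11].

**Lemma 1.** *Let $L:=\gamma C-I$ and $K(x):=L(I+XL)^{-1}$. Then $\nabla^2f_\gamma(x)=-K(x)^{(2)}$. Moreover, $\gamma$ is good if and only if $H^{(2)}\succeq0$ for every $D=\operatorname{Diag}(d)\succeq0$, where*
$$H:=(C+D)^{-1}-T,\qquad T:=(tI+D)^{-1}.$$

*Proof.* We have $f_\gamma=\operatorname{ldet}(I+XL)$, and $K$ is symmetric. Differentiation gives $\partial_if_\gamma=K_{ii}$ and $\partial_jK=-K\mathbf e_j\mathbf e_j^\top K$, which proves the formula.

For $x\in(0,1]^n$, put $D:=t(X^{-1}-I)$, which ranges over all nonnegative diagonal matrices. Then $I+XL=\gamma X(C+D)$ and $T=\gamma X$. Hence $XKX=X-t(C+D)^{-1}=-tH$, so $K^{(2)}$ is congruent to $H^{(2)}$. Continuity covers the rest of the cube. ∎

**Lemma 2.** *Let $C$ be normalized.*

1. *The bound $z_\gamma$ is non-increasing on $(0,1]$, and $z_{1/\lambda_{\max}}\le z_\gamma+s\log n$ on that interval.*
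2. *If every row of $C$ has a nonzero off-diagonal entry, then $\gamma^*(C)\le1\le n/\lambda_{\max}$.*
3. *A value $\gamma$ is good for $C$ if and only if $1/\gamma$ is good for $C^{-1}$.*

*Proof.* By [2, Eq. (1)], the $\gamma$-derivative of $f_\gamma(x)-s\log\gamma$ at a feasible $x$ is $t\sum_j(1-x_j)(1-(R^{-1})_{jj})$. For $\gamma\le1$, we have $(R^{-1})_{jj}\ge1/R_{jj}\ge1$, which gives monotonicity. By (1), $f_\gamma$ increases with $\gamma$. So $z_{1/\lambda_{\max}}\le z_\gamma+s\log(\gamma\lambda_{\max})$ for $\gamma\ge1/\lambda_{\max}$, and part 1 follows.

For $\gamma=1$, the matrix $K(0)=C-I$ has a zero diagonal entry in a nonzero row. So $\gamma=1$ is bad, which proves part 2.

Part 3 is the complementation principle (compare [2, Thm. 9]). It follows from $I-X+\gamma XC=\big(X+(I-X)(\gamma C)^{-1}\big)\gamma C$. ∎

A row with no nonzero off-diagonal entry can be deleted, with its column, without changing the good values. After such deletions, $1/\lambda_{\max}$ therefore approximates $\gamma^*(C)$ within a factor $n$ for every non-diagonal $C$.

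## 3. A longer interval of $\gamma$ for concavity

### 3.1. Good $\gamma$ from the spectrum and the diagonal

A bound on the diagonal of a matrix keeps the Hadamard square of its inverse well away from singularity.

**Lemma 3.** *Suppose that $A\succeq aI\succ0$ and that $A_{ii}\le1$ for all $i$. Let $G:=A^{-1}$ and $\sigma:=1/\sqrt{54a}$. Then*
$$I\preceq G^{(2)}\qquad\text{and}\qquad\operatorname{Diag}(G)\preceq(1+\sigma)G^{(2)}.$$

*Proof.* Let $y$ be a unit vector, and let $\phi_k$ be orthonormal eigenvectors of $A$ with eigenvalues $\lambda_k$. The numbers $(\phi_k^\top Y\phi_l)^2$ form a symmetric probability distribution on pairs $(k,l)$. Define the random variables $\eta:=(\lambda_k+\lambda_l)/2$ and $\pi:=\lambda_k\lambda_l$. Then
$$\mathbb E\,\eta=\operatorname{Tr}(AY^2)\le1,\qquad y^\top G^{(2)}y=\mathbb E\frac1\pi,\qquad y^\top\operatorname{Diag}(G)y=\mathbb E\frac\eta\pi.$$
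As $\pi\le\eta^2$, Jensen's inequality gives the first claim.

For the second, let $c:=27\sigma/4$. We check that
$$\eta-1\le\sigma+c\pi(\eta-1).$$
If $\eta\le1$, the right-hand side is nonnegative, because $\pi(1-\eta)\le\eta^2(1-\eta)\le4/27$. If $\eta>1$, then $\pi\ge a(2\eta-a)\ge2a(\eta-1)$, and
$$\sigma+2ac(\eta-1)^2\ge2\sqrt{2ac\sigma}\,(\eta-1)=\eta-1.$$
Thus $\eta/\pi\le(1+\sigma)/\pi+c(\eta-1)$, and we take expectations. ∎

**Theorem 4.** *Let $C\succ0$ be normalized.*

1. *If $\lambda_{\min}>1/2$, then every $\gamma\le2-1/\lambda_{\min}$ is good.*
2. *Every $\gamma$ with $1/\gamma\ge25+\sqrt{\lambda_{\max}}+0.4/\sqrt{\lambda_{\min}}$ is good.*

*Proof.* Write $a:=\lambda_{\min}$ and $b:=\lambda_{\max}$. Fix $D$, and let $G:=(C+D)^{-1}$, so that $G_{ii}\ge1/(1+d_i)$ and $d_iG_{ii}\le1$.

*Part 1.* Write $H=E-Q$, with $E:=(aI+D)^{-1}-T$ and $Q:=(aI+D)^{-1}-G\succeq0$. As $t\ge1$ and $1-a\gamma\ge2(1-a)$, we have
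$$E_{ii}=\frac{t-a}{(a+d_i)(t+d_i)}\ge\frac{1-a\gamma}{(a+d_i)(1+d_i)}\ge\frac{2(1-a)}{(a+d_i)(1+d_i)}\ge2Q_{ii}.$$
By (2), $H^{(2)}\succeq E^2-2E\operatorname{Diag}(Q)\succeq0$.

*Part 2.* Let $\sigma:=1/\sqrt{54a}$, $\kappa:=14+2\sigma$ and $\rho:=1-\kappa/t$. Our assumption, together with $b\ge1$, gives
$$t\ge\kappa+\sqrt b,\qquad3t\ge4\kappa+20.\tag{3}$$
Split the indices into $S:=\{i:d_i\le5\}$ and its complement $U$. Let $Z:=G_{US}G_{SS}^{-1}G_{SU}$. We will prove that
$$H_{SS}^{(2)}\succeq\rho\,G_{SS}^{(2)}\qquad\text{and}\qquad H_{UU}^{(2)}\succeq\rho^{-1}Z^{(2)}.\tag{4}$$
This suffices. Indeed, $H_{SU}=G_{SU}$, so $H^{(2)}$ then dominates the Hadamard square of
$$\begin{pmatrix}\rho^{1/2}G_{SS}&G_{SU}\\G_{US}&\rho^{-1/2}Z\end{pmatrix}\succeq0.$$
If $S$ or $U$ is empty, only one inequality in (4) is needed, with $Z=0$ when $S$ is empty.

*The block $S$.* Applying Lemma 3 to $(I+D)^{-1/2}(C+D)(I+D)^{-1/2}$ gives
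$$(I+D)^{-2}\preceq G^{(2)},\qquad(I+D)^{-1}\operatorname{Diag}(G)\preceq(1+\sigma)G^{(2)}.$$
For $i\in S$,
$$G_{ii}=\frac{G_{ii}}{1+d_i}+\frac{d_iG_{ii}}{1+d_i}\le\frac{G_{ii}}{1+d_i}+\frac6{(1+d_i)^2}.$$
Hence $\operatorname{Diag}(G_{SS})\preceq(7+\sigma)G_{SS}^{(2)}$. As $0\preceq T\preceq\gamma I$, (2) gives the first inequality in (4).

*The block $U$.* The matrix $Q:=D_{UU}^{-1}-G_{UU}$ is positive semidefinite, because the Schur complement $G_{UU}^{-1}$ dominates $D_{UU}$. Also $Q_{ii}\le1/(d_i(1+d_i))$. Applying (2) to $H_{UU}=(D_{UU}^{-1}-T_{UU})-Q$ gives
$$H_{UU}^{(2)}\succeq\operatorname{Diag}\left(\frac{t\,((t-2)d_i-t)}{d_i^2(1+d_i)(t+d_i)^2}\right)_{i\in U}.$$
Next,
$$0\preceq Z=G_{UU}-(C_{UU}+D_{UU})^{-1}\preceq D_{UU}^{-1}-(C_{UU}+D_{UU})^{-1}.$$
So $Z\preceq D_{UU}^{-1}-(bI+D_{UU})^{-1}$ and $Z_{ii}\le1/(d_i(1+d_i))$. Therefore
$$Z^{(2)}\preceq\operatorname{Diag}\left(\frac{b}{d_i^2(1+d_i)(b+d_i)}\right)_{i\in U}.$$

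Put $\bar b:=(t-\kappa)(t-2)$ and $t':=t/(t-2)\le2$. It remains to show, for scalar $d>5$, that
$$\frac{\bar b\,(d-t')}{(t+d)^2}\ge\frac b{b+d}.$$
By (3), $\bar b\ge b$, so it is enough to prove $(d-t')(\bar b+d)\ge(t+d)^2$. This rearranges to
$$d\,(\bar b-2t-t')\ge t(2t-\kappa).$$
The left-hand side is at least $5t(t-\kappa-4)$, which is at least $t(2t-\kappa)$ by (3). ∎

For the equicorrelation matrix with correlation $\rho$, [2, Thm. 17] gives the good interval $(0,(1-3\rho)/(1-\rho)^2]$ when $\rho<1/3$. Part 1 gives the longer interval $(0,(1-2\rho)/(1-\rho)]$ when $\rho<1/2$. It does so for every normalized matrix with the same least eigenvalue.

### 3.2. Two families that limit the interval

In both families, Lemma 2 gives $\gamma^*\le1$, so we consider only $\gamma\le1$.

**Example 5.** Let $C:=aI+\rho\,\mathbf e\mathbf e^\top$, with $0<a<1$, $\rho:=1-a$ and $n\ge2$. At $x=\mathbf e_1$, we have $K=L-tL\mathbf e_1\mathbf e_1^\top L$. For distinct $j,l>1$,
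$$K_{11}=1-t,\qquad K_{1j}=\rho,\qquad K_{jl}=\gamma a\rho,\qquad|K_{jj}|\le1.$$
If $\gamma$ is good, then $K^{(2)}$ is positive semidefinite on the span of $\mathbf e_1$ and $\mathbf e-\mathbf e_1$. The resulting $2\times2$ determinant gives
$$(t-1)^2\ge(n-1)\rho^2\big(\rho^2-a^2(1-\gamma)^2\big).$$

If $a>1/2$ and $\gamma>2-1/a$, this fails for large $n$. So part 1 of Theorem 4 is sharp.

If $a<1/2$, then $(n-1)\rho=\lambda_{\max}-1$ gives
$$1/\gamma^*\ge\sqrt{(1-a)(1-2a)\lambda_{\max}}.$$
Taking $a$ small and $n$ large, we see that the coefficient of $\sqrt{\lambda_{\max}}$ in part 2 cannot be reduced. ♣

**Example 6.** Let $n$ be even, let $0<a<2/3$, and let $y\in\{\pm1\}^n$ satisfy $\mathbf e^\top y=0$. Let $C$ have eigenvalue $\lambda:=(n+4)/3-a$ on $\mathbf e$, eigenvalue $a$ on $y$, and eigenvalue $2/3$ on $\{\mathbf e,y\}^\perp$. Then $C$ is a correlation matrix.

The involution $Y$ exchanges $\mathbf e$ and $y$ and preserves their orthogonal complement. So, for $D=0$,
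$$y^\top H^{(2)}y=2(1/\lambda-\gamma)(1/a-\gamma)+(n-2)(3/2-\gamma)^2.$$
Using $(3/2-\gamma)^2\le\frac94(1-a\gamma)$ and $n-2\le3\lambda$, we obtain
$$\gamma^*\le\frac1\lambda+\frac{27}8a\lambda.$$
Thus $\gamma^*\lambda_{\max}\to1$ whenever $\lambda_{\min}\lambda_{\max}^2\to0$. Taking $a\to0$ and $\lambda\sim\sqrt{8/(27a)}$ shows that the constant $0.4$ in Theorem 4 cannot be reduced below $\sqrt{2/27}\approx0.272$. ♣

**Corollary 7.** *Let $0<a\le1/4$ and $b\ge2$. Let $\tau$ be the supremum of $1/\gamma^*(C)$ over correlation matrices of all orders with spectrum in $[a,b]$. Then*
$$\tfrac19\min\{b,\sqrt b+1/\sqrt a\}\ \le\ \tau\ \le\ 26\min\{b,\sqrt b+1/\sqrt a\}.$$

*Proof.* The upper bound follows from Theorem 4 and $\gamma^*\ge1/b$.

In Example 5, take least eigenvalue $1/4$ and choose $n$ so that $\lambda_{\max}\in[b/2,b]$. This gives $\tau\ge\sqrt b/3$. Next let $\ell:=\min\{b,1/\sqrt a\}\ge2$. In Example 6, choose $n$ so that $\lambda\in[\ell/2,\ell]$. This gives $\tau\ge\ell/6$. Finally, $\min\{b,\sqrt b+1/\sqrt a\}\le\sqrt b+\ell\le9\tau$. ∎

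## 4. Hardness of entering the forbidden region

Example 6 shows that no formula in the extreme eigenvalues can substantially beat $1/\lambda_{\max}$ on nearly singular matrices. We now rule out algorithms that inspect the whole matrix.

In that example, concavity fails because a large eigenvalue and a nearly exact linear relation involve the same variables. We will place these two features on different variables. Conditioning will bring them together exactly when a given digraph has a Hamiltonian path.

### 4.1. A system of linear forms

Let $\mathcal G$ be a simple digraph on nodes $1,\dots,m$, with $m\ge3$. A *Hamiltonian path* will mean a directed path from $1$ to $m$ through all nodes. Deciding whether one exists is NP-complete [8].

For $0<\delta\le1$, let $F$ be the matrix whose rows are the following forms in $(\zeta_1,\dots,\zeta_m,\alpha,\beta)$:

- an *arc row* $\zeta_j-\zeta_i-\alpha$ for each arc $(i,j)$;
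- the *closing row* $\zeta_m-\zeta_1-(m-1)\alpha-\delta(\alpha-\beta)$.

There are at most $m^2-2$ rows. Summing the squared entries gives $\|F\|\le2m$.

The idea of hiding a hard problem in a nearly singular subsystem comes from Khachiyan [10] and Tunçel [12]; also see [6]. The Cauchy–Binet expansion below is a standard device for weighted least squares [4].

**Lemma 8.** *If $\mathcal G$ has no Hamiltonian path, then for every positive diagonal $W$, the matrix $\Sigma:=(I+F^\top WF)^{-1}$ satisfies $|\Sigma_{\alpha\beta}|\le\delta$.*

*Proof.* Let $\bar F:=\binom FI$, so that $\Sigma^{-1}=\bar F^\top(W\oplus I)\bar F$. Apply the Cauchy–Binet formula to the cofactors of this matrix. It expresses $\Sigma$ as a nonnegative combination of matrices $pp^\top$, where each $p=(\zeta,\alpha,\beta)$ spans the null space of $m+1$ independent rows of $\bar F$. We show that $|\alpha\beta|\le\delta\beta^2$ for each such $p$. Then $|\Sigma_{\alpha\beta}|\le\delta\Sigma_{\beta\beta}\le\delta$.

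Suppose that $\alpha\beta\ne0$. Then the chosen rows exclude the unit rows for $\alpha$ and $\beta$. They include the closing row, since otherwise $\mathbf e_\beta$ would be a null vector.

Form an undirected graph on $\{0,1,\dots,m\}$. It has an edge $ij$ for each chosen arc row, and an edge $0i$ for each chosen unit row $\zeta_i$. Nodes $1$ and $m$ are connected in this graph. Otherwise, one of them lies in a component containing neither the other nor node $0$. The indicator vector of that component, with $\alpha=0$ and $\beta=\pm1/\delta$, would be a second null vector.

Follow a simple path from $1$ to $m$, setting $\zeta_0:=0$. The value of $\zeta$ changes by $\alpha$ on forward arcs, by $-\alpha$ on backward arcs, and by $0$ on edges at node $0$. So $\zeta_m-\zeta_1=\ell\alpha$ for an integer $\ell$. A simple path with $m-1$ forward arcs would be Hamiltonian, so $\ell\le m-2$. The closing row now gives $(m-1-\ell+\delta)\alpha=\delta\beta$, and hence $|\alpha|\le\delta|\beta|$. ∎

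### 4.2. A covariance matrix

Fix an integer $\kappa\ge4$, and set
$$r:=m^\kappa,\qquad n:=2rm^3\le r^2,\qquad\mu:=r^{-6},\qquad\delta:=\mu^2,\qquad\nu:=\mu^6,\qquad\hat F:=F/(2m).$$
Take independent standard Gaussian variables $\xi_0,\xi_1,\dots,\xi_r$ and standard Gaussian vectors $\omega_k=(\zeta^k,\alpha_k,\beta_k)\in\mathbb R^{m+2}$, for $k=1,\dots,r$. For each $k$, define

- two *probes* $\xi_k+\xi_0/\sqrt8\pm\alpha_k$, each with independent Gaussian noise of variance $\mu$ added;
- a vector of *links* $\hat F\omega_k$, with independent Gaussian noise of variance $\nu$ added to each entry.

Let $\mathcal P$ and $\mathcal L$ index all probes and all links. Their joint covariance matrix is $C^0=B+\frac18uu^\top$. Here $B$ is the direct sum of $r$ copies of
$$B_1:=\begin{pmatrix}2+\mu&0&h^\top\\0&2+\mu&-h^\top\\h&-h&\hat F\hat F^\top+\nu I\end{pmatrix},\qquad h:=\hat F\mathbf e_\alpha,$$
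and $u$ stacks $r$ copies of $u_1:=(1,1,0)^\top$. The coefficient matrices of the probes (without $\xi_0$) and of the links have squared norms at most $2$ and $1$. Hence $B_1\preceq4I$. Also $B_1u_1=(2+\mu)u_1$.

Now reduce the variance of $\bar\beta:=r^{-1/2}\sum_k\beta_k$ from $1$ to $\mu$, leaving all orthogonal directions unchanged. The covariance matrix becomes
$$C^1:=C^0-(1-\mu)gg^\top,$$
where $g$ stacks $r$ copies of $r^{-1/2}(0,0,\hat F\mathbf e_\beta)$.

If $\Delta$ is the diagonal covariance matrix of the noise, then $C^0\succeq gg^\top+\Delta$. So $C^1\succeq\nu I$. The vector $u$ is an eigenvector of $C^1$, with eigenvalue
$$\lambda:=2+\mu+r/4\in[6,r].$$
On $u^\perp$, we have $C^1\preceq4I$, so $\lambda$ is the greatest eigenvalue. The diagonal entries of $C^1$ are less than $6$.

**Lemma 9.** *If $\mathcal G$ has no Hamiltonian path, then every $\gamma\le1/6$ is good for $C^1$.*

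*Proof.* As $\lambda\le r$, we may assume that $6\le t\le r$. Fix $D$, and let $G:=(C^0+D)^{-1}$ and $H^0:=G-T$. We first show that $(H^0)^{(2)}$ is positive definite with a margin. We then show that passing from $C^0$ to $C^1$ does not exhaust the margin.

*Step 1: the margin.* This step is a block version of the argument for [2, Thm. 17]. The matrix $P:=(B+D)^{-1}-T$ is block diagonal. As $B\preceq4I$, it dominates the diagonal matrix $E$ with
$$E_{ii}:=\frac2{(4+d_i)(t+d_i)}.$$
Let $v:=(B+D)^{-1}u$. By the Sherman–Morrison formula, $H^0=P-\tau vv^\top$, with $0<\tau\le1/8$.

Denote the $k$-th blocks by $P_k,T_k,D_k,v_k$. We have $B_1+u_1u_1^\top\preceq tI$ and $u_1^\top v_k\le u_1^\top B_1^{-1}u_1\le1$. Hence
$$T_k\preceq(B_1+D_k+u_1u_1^\top)^{-1}\preceq(B_1+D_k)^{-1}-\tfrac12v_kv_k^\top,$$
that is, $v_kv_k^\top\preceq2P_k$. Since $P$ is block diagonal, $P\circ vv^\top\preceq2P^{(2)}$. By (2),
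$$(H^0)^{(2)}\succeq(1-4\tau)P^{(2)}\succeq\tfrac12E^2.\tag{5}$$

*Step 2: the negative part of $H^0$.* The matrix $C^0$ is dominated by the diagonal matrix with entries $r$ on $\mathcal P$ and $t$ on $\mathcal L$. Therefore
$$H^0\succeq-\Omega,\tag{6}$$
where $\Omega$ is diagonal, with $\Omega_{ii}=r/(t+d_i)^2$ on $\mathcal P$ and $\Omega_{ii}=0$ on $\mathcal L$.

*Step 3: the update is small on the probes.* For $C^1$, the Sherman–Morrison formula gives $H=H^0+ww^\top$. Here $w=cGg$, and $g^\top Gg\le1$ implies
$$c^2=\frac{1-\mu}{1-(1-\mu)g^\top Gg}\le\frac1\mu.$$
Let $J:=C^0_{\mathcal P\mathcal L}(C^0_{\mathcal L\mathcal L}+D_{\mathcal L\mathcal L})^{-1}$ and $M:=C^0_{\mathcal P\mathcal P}-JC^0_{\mathcal L\mathcal P}$. From $\Delta\preceq C^0\preceq rI$, we get $\mu I\preceq M\preceq rI$. As $g_{\mathcal P}=0$, block inversion gives
$$w_{\mathcal P}=-c\,(M+D_{\mathcal P\mathcal P})^{-1}Jg_{\mathcal L}.$$

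Let $D_k'$ be the part of $D$ on the $k$-th vector of links. By the Woodbury identity, the two entries of $Jg_{\mathcal L}$ for copy $k$ are, up to sign,
$$r^{-1/2}\,\mathbf e_\alpha^\top\hat F^\top(\hat F\hat F^\top+\nu I+D_k')^{-1}\hat F\mathbf e_\beta=-r^{-1/2}\Big[\big(I+\hat F^\top(\nu I+D_k')^{-1}\hat F\big)^{-1}\Big]_{\alpha\beta}.$$
So Lemma 8 gives $\|Jg_{\mathcal L}\|\le\sqrt2\,\delta$. Moreover,
$$(4I+D_{\mathcal P\mathcal P})(M+D_{\mathcal P\mathcal P})^{-1}=I+(4I-M)(M+D_{\mathcal P\mathcal P})^{-1}$$
has norm at most $2r/\mu$. Thus, for $i\in\mathcal P$,
$$(4+d_i)|w_i|\le3r\mu^{-3/2}\delta=3r^{-2}\le r^{-1/2}.\tag{7}$$

Finally, (2), (5) and (6) give
$$H^{(2)}\succeq\tfrac12E^2-2\,\Omega\circ ww^\top.$$
The right-hand side is diagonal, and it is positive on $\mathcal L$. At $i\in\mathcal P$, its entry is $2(t+d_i)^{-2}\big((4+d_i)^{-2}-rw_i^2\big)$, which is nonnegative by (7). ∎

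**Lemma 10.** *If $\mathcal G$ has a Hamiltonian path, then there are a 0/1 vector $x$ and a vector $y$ with $\mathbf e^\top y=0$ such that, for the matrix $C^1$,*
$$y^\top\nabla^2f_\gamma(x)\,y>0\qquad\text{for all }\gamma\in[(1+1/n)/\lambda,\ 1].$$

*Proof.* In each copy, select both probes, the $m-1$ links of the path, and the closing link. Let $S$ be the selected set and $x$ its indicator vector. Let $y$ be $+1$ and $-1$ on the two probes of each copy, and $0$ on the links.

Direct calculation gives $K(x)_{SS}=I-t(C^1_{SS})^{-1}$. So $K(x)_{\mathcal P\mathcal P}=I-tM^{-1}$, where $M$ is now the conditional covariance matrix of the probes, given the selected links.

Replace each pair of probes by its sum and its difference, both divided by $\sqrt2$. The sums are independent of the differences and the links. In these coordinates, $M=M_+\oplus M_-$, with
$$M_+=(2+\mu)I+\tfrac14\mathbf e\mathbf e^\top,\qquad M_-=2V+\mu I,$$
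where $V$ is the conditional covariance matrix of $(\alpha_1,\dots,\alpha_r)$.

By symmetry among the copies, $M_-$ has an eigenvalue $\theta_1$ on $\mathbf e$ and a single eigenvalue $\theta_2$ on $\mathbf e^\perp$. As $Y$ exchanges sums and differences,
$$-\frac{\gamma^2}2\,y^\top\nabla^2f_\gamma(x)\,y=\Big(\frac1\lambda-\gamma\Big)\Big(\frac1{\theta_1}-\gamma\Big)+(r-1)\Big(\frac1{2+\mu}-\gamma\Big)\Big(\frac1{\theta_2}-\gamma\Big).\tag{8}$$

*An upper bound on $\theta_1$.* The path rows of $F$, summed, minus the closing row, equal $\delta(\alpha-\beta)$. Let $\bar\alpha:=r^{-1/2}\sum_k\alpha_k$. Some linear combination of the selected links then equals $\bar\alpha-\bar\beta$ plus independent noise of variance $4m^3\nu/\delta^2\le\mu$. As $\bar\beta$ has variance $\mu$, the conditional variance of $\bar\alpha$ is at most $2\mu$. Hence $\theta_1\le5\mu$.

*A lower bound on $\theta_2$.* Let $p\in\mathbb R^{m+2}$ have $\alpha=\beta=1$, with $\zeta_i$ equal to the number of arcs preceding node $i$ on the path. The selected rows of $F$ annihilate $p$, and $\|p\|^2\le m^3$.

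For a unit vector $q\perp\mathbf e$, the variable $\sum_kq_kp^\top\omega_k$ is unaffected by the change in the variance of $\bar\beta$. It is therefore independent of the selected links. It has variance $\|p\|^2$, and its covariance with $\sum_kq_k\alpha_k$ is $1$. By the Cauchy–Schwarz inequality, $q^\top Vq\ge\|p\|^{-2}$. Hence $\theta_2\ge m^{-3}$.

For the stated $\gamma$, we have $\gamma-1/\lambda\ge1/(n\lambda)\ge r^{-3}$ and $1/\theta_1-\gamma\ge r^6/6$. So (8) is at most $-r^3/6+rm^3<0$. ∎

### 4.3. The lower bound

Write $\mathcal I(C):=[(1+1/n)/\lambda_{\max},\,1/\lambda_{\min})$. This is the forbidden region, less a short piece at its left end.

**Theorem 11.** *Fix $0<\varepsilon<1/2$. From any sufficiently large digraph $\mathcal G$, we can construct in polynomial time a normalized rational $C\succ0$ of even order $n$, with $\lambda_{\max}\ge n^{1-\varepsilon}$, such that the following hold for $s:=n/2$.*

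1. *If $\mathcal G$ has no Hamiltonian path, then every $\gamma\in(0,1]$ is good. In particular, $\gamma^*(C)\ge n^{1-\varepsilon}/\lambda_{\max}$.*
2. *If $\mathcal G$ has a Hamiltonian path, then every $\gamma\in\mathcal I(C)$ is bad. In fact, $f_\gamma$ is not concave even on the feasible region $\{x\in[0,1]^n:\mathbf e^\top x=s\}$.*
3. *In both cases, $z_1(C,s)=z_{\rm MESP}(C,s)$, while every positive $\gamma\notin\mathcal I(C)$ has*
$$z_\gamma(C,s)-z_{\rm MESP}(C,s)\ge(\tfrac12-\varepsilon)\,n\log n.$$

*Proof.* Choose $\kappa\ge4$ with $3/(\kappa+3)<\varepsilon$. Let
$$C^2:=\begin{pmatrix}1+\nu&1\\1&1+\nu\end{pmatrix},\qquad C:=\tfrac16(C^1\oplus C^2)\oplus I_{n_0},$$
where $n_0$ brings the order up to $n=2rm^3$. The first two summands have total order at most $rm^2+2\le n/m$, so $n_0\ge(1-1/m)n$.

The entries of $C$ are rational, with numerators and denominators polynomial in $m$. The matrix is normalized, $\lambda_{\min}=\nu/6$, and $\lambda_{\max}=\lambda/6\ge r/24$. As $r=(n/2)^{\kappa/(\kappa+3)}$, we have $\lambda_{\max}\ge n^{1-\varepsilon}$ for large $m$.

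A value $\gamma$ is good for $C$ exactly when $\gamma/6$ is good for both $C^1$ and $C^2$. The greatest eigenvalue of $C^2$ is $2+\nu<6$, so Lemma 9 gives part 1.

For part 2, let $\gamma\in\mathcal I(C)$ and $\gamma':=\gamma/6\in[(1+1/n)/\lambda,\,1/\nu)$. If $\gamma'\le1$, take $x$ and $y$ from Lemma 10. Otherwise, take $x=(1,1)$ and $y=(1,-1)$ for $C^2$, for which
$$y^\top\nabla^2f_{\gamma'}(x)\,y=-\frac2{\gamma'^2}\Big(\frac1{2+\nu}-\gamma'\Big)\Big(\frac1\nu-\gamma'\Big)>0.$$
Extend $y$ by zeros. Extend $x$ by zeros on the other non-identity summand, and by a constant on the identity block, so that $\mathbf e^\top x=s$. This is possible because $n_0\ge2n/3$.

By continuity, the second derivative along $y$ stays positive at nearby points of the relative interior of the feasible region. As $\mathbf e^\top y=0$, part 2 follows.

For part 3, Hadamard's inequality shows that all principal minors of $C$ are at most $1$. The identity block attains $1$, so $z_{\rm MESP}=0$. By (1), $f_1\le0$, and so $z_1=0$.

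Now put $\theta:=s/n_0\in[1/2,3/4]$ on the identity block and $0$ elsewhere. This point is feasible, and $1-\theta+\theta\gamma\ge\max\{1,\gamma\}/4$. Therefore
$$z_\gamma\ge n_0\log(1-\theta+\theta\gamma)-s\log\gamma\ge\Big(\frac12-\frac1m\Big)n\,|\log\gamma|-n\log4.$$
Outside $\mathcal I(C)$, we have $|\log\gamma|\ge(1-\varepsilon)\log n-\log2$. Part 3 follows for large $m$. ∎

**Corollary 12.** *Fix $0<\varepsilon<1/2$. Unless* P = NP, *no polynomial-time algorithm does any of the following for all normalized rational $C\succ0$ of sufficiently large order $n$.*

1. *Approximate $\gamma^*(C)$ within a factor $n^{1-\varepsilon}$, when $C$ is not diagonal.*
2. *Always return a good $\gamma$, and return one in $\mathcal I(C)$ whenever $\lambda_{\max}\ge n^{1-\varepsilon}$ and $\gamma^*(C)\ge1$.*
3. *For $s=n/2$, return a good $\gamma$ whose bound exceeds that of the best good $\gamma\le1$ by less than $(\frac12-\varepsilon)n\log n$.*
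4. *Return finitely many rational intervals of bad values that cover a fraction at least $n^{-1+\varepsilon}$ of the length of the true forbidden region.*

*Proof.* Each such algorithm would decide the Hamiltonian-path problem.

For 1, apply Theorem 11 with $\varepsilon/2$. Its two cases have $\gamma^*\ge1$ and $\gamma^*\le2n^{-1+\varepsilon/2}$.

For 2 and 3, apply Theorem 11 with $\varepsilon$. The returned value lies in $\mathcal I(C)$ exactly when there is no Hamiltonian path. We can test this, because the construction gives the endpoints explicitly.

For 4, apply Theorem 11 with $\varepsilon/2$. Run the algorithm on a normalized multiple of $C^{-1}$, and rescale its output to $C^{-1}$. If there is no path, then by Lemma 2 all bad values for $C^{-1}$ are below $1$, so the output has length at most $1$. If there is a path, the bad values contain an interval of length at least $n^{1-\varepsilon/2}/3$. The output then has length at least $n^{\varepsilon/2}/3>1$. ∎

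**Remark 13.** By Lemma 2, the exponent in part 1 of Corollary 12 and the constant $1/2$ in part 3 are optimal. Both are attained by the original choice $\gamma=1/\lambda_{\max}$ of [3], after the deletions described in §2 in the case of part 1.

The near-singularity of our matrices is unavoidable. By Theorem 4, if $C$ is normalized, $\lambda_{\max}$ is large and $\gamma^*\le2/\lambda_{\max}$, then $\lambda_{\min}=O(\lambda_{\max}^{-2})$.

The hardness concerns only the choice of a concave NLP-Id relaxation. The MESP instances in Theorem 11 are themselves easy, and we make no claim about other bounds on them.
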